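# Multi-View Clustering with Weakly Correlated Views: An Algorithm and a Matching Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri, Kakade, Livescu and Sridharan cluster a two-view mixture of Gaussians from about $(d_1+d_2)/\lambda^2$ samples, where $d_1,d_2$ are the dimensions of the views and $\lambda$ is the smallest non-zero canonical correlation. We ask how far this bound can be improved. As in their work, the views are isotropic and uncorrelated given the cluster, a rank condition holds, and the means are well separated in the first view. We treat the number of clusters and the mixing weights as constants.

We give a polynomial-time algorithm that needs, up to logarithmic factors, only
$$n^*=\min\Big\{d_1^2,\ \max\big\{d_1\lambda^{-4/3},\ \sqrt{d_1d_2}\,\lambda^{-2}\big\}\Big\}$$
samples. We also construct mixtures on which low-degree polynomials fail below this threshold. For polylogarithmic degree and separation, the two bounds agree up to logarithmic factors. In contrast, statistical query algorithms on such mixtures need the accuracy of about $\min\{d_1^2,d_1/\lambda^2\}$ samples when $\lambda$ is small.

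## 1 Introduction

A second view of the data helps clustering by revealing where to look in the first. Chaudhuri, Kakade, Livescu and Sridharan [CKLS09] made this precise. If two views are uncorrelated given the cluster, Canonical Correlation Analysis (CCA) recovers the span of the cluster means, and only the variance inside that span matters.

The price is a factor $\lambda^{-2}$ in the sample size. This factor is large when the second view is poor, for instance when it is a very noisy label. It also looks unavoidable, because a $d_1$-dimensional vector of correlations of length $\lambda$ takes $d_1/\lambda^2$ samples to estimate by averaging.

We show that when the second view has low dimension, the exponent $2$ can be lowered to $4/3$. The CCA estimate is then almost entirely noise, but the cluster structure of the first view can be used to remove that noise. We also show that low-degree polynomials can go no further.

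### 1.1 Related Work

For fixed mixing weights, the bound of [CKLS09] is $\tilde O\big((d_1+d_2)/(\sigma^*\lambda)^2\big)$, where $\sigma^*$ is the largest standard deviation of a component within the span of the means. With three views, [AHK12] remove the separation condition, using polynomially many samples.

One can also ignore the second view, and use the polynomial-time algorithms of [BV08, MV10]. For two balanced components with a common unknown covariance, Davis, Díaz and Wang [DDW21] show that $\tilde O(d_1)$ samples suffice in exponential time and $\tilde O(d_1^2)$ in polynomial time. They conjecture that the gap is inherent, and [MW21] give low-degree evidence for the corresponding detection problem. The limits we study are therefore computational.

The scale $\sqrt{d_1d_2}/\lambda^2$ is known from the estimation of one singular subspace of a rectangular matrix [CZ18], and as the threshold of the Gaussian CCA model in proportional dimensions [DHL26]. When $d_2\ll d_1$, this many samples locate the canonical directions of the second view. They do not locate those of the first view, where the clusters are separated.

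The closest idea to our algorithm is due to Richard and Montanari [RM14], who use weak side information to start an iteration for tensor PCA. Spiked matrix-tensor models develop this idea [SKUZ19, TMZK25]. Those works concern a rank-one signal in independent Gaussian noise. In a mixture, the unknown component covariances add terms to the higher moments that can be much larger than the signal, and we must cancel them.

We borrow several tools. Recursive majority of three goes back to boosting [Sch90]. Our final rounding step combines a quartic loss, as in [WYD20], with a sum-of-squares relaxation, as in [HL18, KSS18]. Bounding moment tensors by repeated use of the Poincaré inequality is also from [KSS18]. Our low-degree bound starts from the cumulant inequality of Schramm and Wein [SW22]. Our statistical query bound follows the Hermite method of [DKS17, DKRS23], and Dudeja and Hsu [DH21] earlier found a gap between statistical queries and polynomial time for tensor PCA.

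### 1.2 This Work

To our knowledge, the best earlier polynomial-time guarantee is the smaller of the CCA bound and the single-view bound, even for two balanced components with a common covariance. Take $d_2=1$ and $\lambda=d_1^{-1/2}$. Both of those bounds are then at least $d_1^2$, and we show that statistical query algorithms cannot do substantially better. Our algorithm uses $\tilde O(d_1^{5/3})$ samples, and our low-degree bound has the same exponent.

In general, $d_1\lambda^{-4/3}$ is the larger term inside the maximum exactly when $d_2\le d_1\lambda^{4/3}$. On the other hand, when $d_1=d_2$ and $\lambda\ge d_1^{-1/2}$, we have $n^*=d_1/\lambda^2$. There our lower bounds say that the rate of [CKLS09] is the right one.

Here is an informal account of the exponent $4/3$. CCA gives an unbiased estimate of a linear classifier, with error of norm $R\approx\lambda^{-1}\sqrt{d_1/n}$, which may be far above $1$. We take three independent estimates, combine their outputs by the multilinear majority polynomial, and regress the result on the first view. The gradient of majority vanishes at unanimous votes, which cancels the effect of the unknown covariances. The new error is about $R^3\sqrt{d_1/n}$. This is smaller than $R$ precisely when $n\gg d_1\lambda^{-4/3}$.

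Our lower bounds hold in two restricted models of computation, and do not cover all polynomial-time algorithms. They lose a power of $1/\sigma^*$. In this connection, lattice methods are known to beat low-degree predictions when $\sigma^*$ is exponentially small [DK22, ZSWB22].

## 2 The Setting

A sample is a pair $(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Its hidden label $\ell\in[k]$, where $k\ge2$, equals $i$ with probability $w_i\ge w_{\min}$. We write $\mathbb E_i$ for expectation given $\ell=i$, and $\mu_i=\mathbb E_i x$. As in [CKLS09], each view has mean zero and identity covariance, and two conditions hold.

**Assumption 1 (Uncorrelated Views)** *For every $i$, $\mathbb E_i[xy^\top]=\mathbb E_i[x]\,\mathbb E_i[y]^\top$.*

**Assumption 2 (Rank)** *The matrix $\mathbb E[xy^\top]$ has rank $k-1$, and its smallest non-zero singular value is $\lambda$.*

Let $\sigma^*$ be the largest standard deviation of a component along a unit vector in the span of the $\mu_i$. The component covariances are otherwise arbitrary, and they are unknown. Put
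$$N=\max\{d_1\lambda^{-4/3},\ \sqrt{d_1d_2}\,\lambda^{-2}\},\qquad n^*=\min\{d_1^2,N\}.$$

The number of samples is $n\ge3$, and $\epsilon=\sigma^*+\log^{-2}n$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k$ and $w_{\min}$, which the algorithms are given. Running times are for fixed $k$ and $w_{\min}$, and we ignore numerical precision.

We use homogeneous coordinates $\xi=(1,x)$ and $\eta=(1,y)$, with $e_0\cdot\xi=1$. Let $\bar\mu_i$ and $\Sigma_i$ be the mean and covariance of $\xi$ given $\ell=i$. Define
$$M=[\bar\mu_1,\dots,\bar\mu_k],\qquad K=\mathbb E[\xi\eta^\top],\qquad U=[u_1,\dots,u_k]=M(M^\top M)^{-1}.$$

### 2.1 A Summary of Our Results

The matrix $U$ is what we aim to estimate. The first lemma says that $u_i\cdot\xi$ is nearly the indicator of cluster $i$.

**Lemma 1** *Suppose Assumptions 1 and 2 hold and $\sigma^*\le1/2$. Then:*

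*(a) $\mathbb E\xi\xi^\top$ and $\mathbb E\eta\eta^\top$ are within $\epsilon$ of the identity in operator norm.*

*(b) $K$, $M$ and $U$ have the same $k$-dimensional column space, and the $k$-th singular value of $K$ is at least $\lambda/2$.*

*(c) The singular values of $U$ lie in $[\sqrt{w_{\min}}/2,\,2]$. Given $\ell=i$, the vector $U^\top\xi$ has mean $e_i$ and covariance of norm at most $C\epsilon^2$.*

**Theorem 1 (Gaussians)** *Suppose the components are Gaussian and Assumptions 1 and 2 hold. There is a constant $C$ such that if*
$$\min_{i\ne j}\|\mu_i-\mu_j\|\ge C\sigma^*\sqrt{\log n}\qquad\text{and}\qquad n\ge C\,n^*\log^{11}n,$$
*then Algorithm 1 runs in polynomial time and clusters all $n$ samples correctly with probability at least $0.9$.*

The exponent $4/3$ does not depend on Gaussian identities. In the next theorem the views may be dependent within a cluster. We do not obtain the alternative bound $d_1^2$ in this case.

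**Theorem 2 (Log-concave Distributions)** *Suppose each view of each component is log-concave and Assumptions 1 and 2 hold. For every $\delta>0$ there is a constant $C$, depending also on $\delta$, such that if*
$$\min_{i\ne j}\|\mu_i-\mu_j\|\ge C\sigma^*\log n\qquad\text{and}\qquad n\ge C\,N^{1+\delta},$$
*then Algorithm 2 runs in polynomial time and clusters all $n$ samples correctly with probability at least $0.9$.*

For the lower bounds, fix $\lambda,\sigma\in(0,1/2]$, and put $\alpha=\sqrt{1-\sigma^2}$ and $\beta=\lambda/\alpha$. For unit vectors $v,u$, the mixture $P_{v,u}$ draws a uniform sign $z$, and then independently
$$x\sim\mathcal N(\alpha zv,\ I-\alpha^2vv^\top),\qquad y\sim\mathcal N(\beta zu,\ I-\beta^2uu^\top).$$
Both views are isotropic, and Assumptions 1 and 2 hold with $\mathbb E[xy^\top]=\lambda vu^\top$. Also $\sigma^*=\sigma$, and the means are $2\alpha$ apart. So a polylogarithmic value of $1/\sigma$ meets the separation conditions above and those of [CKLS09].

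The next theorem concerns deciding whether the first two samples belong to the same cluster.

**Theorem 3 (Low-Degree Polynomials)** *For all $d_1,d_2$ and $\lambda,\sigma\in(0,1/2]$ there is a distribution of $(v,u)$ with the following property. Let $n\ge d_1$, and let $f$ be a polynomial of degree at most $D\ge1$ in $n$ samples from $P_{v,u}$. Then, with expectations taken also over $(v,u)$,*
$$\big|\mathbb E[f\,z_1z_2]\big|\le\frac{128D^5}{\sigma^2}\Big(\frac n{n^*}\Big)^{1/4}\sqrt{\mathbb E f^2}.$$

Thus constant correlation requires $n\ge n^*/\mathrm{poly}(D,1/\sigma)$. A remark after the proof extends this to every fixed $k$.

For a query $q(x,y)\in[0,1]$ with mean $\pi$, the oracle $\mathrm{VSTAT}(n)$ of [FGRVX17] may return any number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi$.

**Theorem 4 (Statistical Queries)** *Let $\lambda,\sigma\in(0,1/2]$, let $u=e_1$, and let $v$ be uniform on $\{\pm d_1^{-1/2}\}^{d_1}$. Suppose an algorithm makes at most $J\ge2$ queries to $\mathrm{VSTAT}(n)$ for $P_{v,u}$ and outputs a classifier $f(x,y)\in\{\pm1\}$. If*
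$$n\le c\,\sigma^4\min\{d_1^2,\ d_1\lambda^{-2}\}/\log^2J,$$
*then for some valid oracle, with probability at least $0.9$, we have $|\mathbb E_{P_{v,u}}[zf]|\le2\lambda+C\sigma^{-2}d_1^{-1/4}$. Here $c,C$ are absolute.*

## 3 Clustering Algorithms

We write $\hat{\mathbb E}$ for the average over a batch of $m$ samples. The matrices $\hat K,\hat K_1,\hat K_2$ are such averages of $\xi\eta^\top$, each from its own batch. Every tree node below uses its own batch, and so does $\hat F$. Define
$$F(g)=\mathbb E\big[((g\cdot\xi)^2-g\cdot\xi)^2\big],$$
let $\hat F$ be its empirical version, and put $c_0=w_{\min}/(16k)$.

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials of degree at most four that maps $1$ to $1$ and is non-negative on squares.

**Algorithm 1.**

1. Split the sample into three equal parts $S_1,S_2,S_3$. For $j=1,2$, run Steps 2–4, taking batches of size $m=\lfloor n/(100\log n)\rfloor$ from $S_j$.

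2. Compute a subspace $W\subseteq\mathbb R^{d_1+1}$.

   (a) If $m\ge C_1d_1^2$, for a suitable constant $C_1$, let $W$ be the whole space.

   (b) Otherwise, if $d_2\ge d_1$, let $W$ be spanned by the top $k$ right singular vectors of $\hat K_1\hat K_2^\top$.

   (c) Otherwise, let the columns of $V$ be the top $k$ right singular vectors of $\hat K_1^\top\hat K_2$. Form a complete ternary tree of the least height $T$ with $3^T\ge2\log n/\log\log n$. Give each leaf the span of $e_0$ and the columns of $\hat KV$. If the children of a node have subspaces $W_1,W_2,W_3$, give that node
   $$\mathrm{span}\Big(\{e_0\}\cup\big\{\hat{\mathbb E}[\xi\,(g_1\cdot\xi)(g_2\cdot\xi)(g_3\cdot\xi)]:g_a\in W_a\big\}\Big).$$
   Let $W$ be the subspace at the root.

3. Minimize $\tilde{\mathbb E}\hat F(g)$ over pseudo-expectations in $g\in W$ and symmetric matrices $X$. With $Q=\tilde{\mathbb E}gg^\top$, the constraints of this semidefinite program are
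   $$\tilde{\mathbb E}\|g\|^4\le81,\qquad 0\preceq X\preceq Q,\qquad X\preceq c_0I,\qquad \operatorname{tr}X\ge(k-\tfrac14)c_0.$$

4. Project the vectors $\xi$ of all samples outside $S_j$ onto the top $k$ eigenvectors of $Q$. Link two samples if their projections are within distance $1/2$.

5. Output the connected components of the graph of all links.

For log-concave mixtures we apply the majority polynomial
$$\mathrm{Maj}(a,b,c)=ab+bc+ca-2abc$$
directly.

**Algorithm 2.** Put $T=\lceil\log n/\log\log n\rceil$ and $m=\lfloor n/3^{T+3}\rfloor$. Run Algorithm 1 with Steps 2 and 3 replaced as follows.

1. If $d_2\ge d_1$, let $Q$ be $c_0$ times the projector onto the subspace of Step 2(b).

2. Otherwise compute $V$ as in Step 2(c). For every $\gamma\in(n^{-1}\mathbb Z\cap[-n,n])^k$, evaluate a ternary tree of height $T$, reusing the batches for different $\gamma$. A leaf holds $\hat KV\gamma$. A node whose children hold $g_1,g_2,g_3$ holds $\hat{\mathbb E}[\xi\,\mathrm{Maj}(g_1\cdot\xi,g_2\cdot\xi,g_3\cdot\xi)]$. Call the vectors at the root *candidates*.

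3. In that case, consider the matrices $[g_1,\dots,g_k]$ of candidates whose $k$-th singular value is at least $\sqrt{w_{\min}}/4$. Choose one minimizing $\sum_i\hat F(g_i)$, and put $Q=k^{-1}\sum_ig_ig_i^\top$.

## 4 Proofs

We use two standard facts.

**Moments and tails.** Under a log-concave law, a polynomial $q$ of bounded degree satisfies $\|q\|_{L^p}\le C_p\|q\|_{L^2}$ [CW01]. Applying this to each component gives the same for either view of our mixture. By Borell's lemma, a log-concave vector $Z$ satisfies $\|Z\|\le Ct(\mathbb E\|Z\|^2)^{1/2}$ with probability at least $1-e^{-t}$, for $t\ge1$. For Gaussians, $Ct$ may be replaced by $C\sqrt t$.

**Lower tails** [Oli16]. Suppose $\|q\|_{L^4}\le C\|q\|_{L^2}$ on an $r$-dimensional space of functions. If $m\ge C'(r+t)$, then with probability at least $1-e^{-t}$ we have $\hat{\mathbb E}q^2\ge\frac12\mathbb Eq^2$ on the whole space.

PROOF (of Lemma 1): Part (a) holds with error zero.

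The matrix $K$ is block diagonal with blocks $1$ and $\mathbb E xy^\top$. So it has rank $k$, and its $k$-th singular value is $\lambda\le1$. Assumption 1 gives $K=\sum_iw_i\bar\mu_i\,\mathbb E_i[\eta]^\top$, and (b) follows.

Since $\sum_iw_i\bar\mu_i=e_0$, the column space of $M$ is spanned by $e_0$ and the vectors $(0,\mu_i)$. Each component has variance at most $\sigma^{*2}$ along unit vectors in this space. From
$$I=\sum_iw_i\Sigma_i+M\,\mathrm{diag}(w)M^\top,$$
the non-zero eigenvalues of the last term lie in $[1-\sigma^{*2},1]$. Hence the singular values of $M$ lie in $[1/2,w_{\min}^{-1/2}]$. Those of $U$ are their reciprocals, and $U^\top M=I$. This gives (c). □

Isotropy gives $\|\mu_i\|\le w_{\min}^{-1/2}$. So the hypotheses of Theorem 1 imply $\epsilon\le c/\sqrt{\log n}$, and those of Theorem 2 imply $\epsilon\le c/\log n$. By enlarging the constants in the theorems, we may take this $c$ as small, and $n$ as large, as needed. We assume this through the proof of Theorem 2.

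Lemma 1(a) gives $\|\bar\mu_i\|,\|\Sigma_i\|\le C$. Lemma 1 and the moment bound also give
$$\big\|g\cdot\xi-\mathbf 1_{\ell=i}\big\|_{L^p}\le C_p(\|g-u_i\|+\epsilon).\tag{1}$$

**Lemma 2 (Smaller View Lemma)** *Suppose $d_2\le d_1$ and $C\sqrt{d_1d_2}\,\lambda^{-2}\log^{10}n\le m\le n$. With probability at least $1-4/n$, the projector onto the top $k$ right singular vectors of $\hat K_1^\top\hat K_2$ is within $\epsilon$ of the projector onto the row space of $K$. The same holds with the views exchanged.*

PROOF: Put $p=d_1+1$, $q=d_2+1$ and $E_j=\hat K_j-K$. For a fixed projector $\Pi$ of rank $r$, with probability at least $1-1/n$,
$$\|\Pi E_j\|\le C\log^3n\,\sqrt{(r+q)/m}.\tag{2}$$
Indeed, by Cauchy–Schwarz and the moment bound, $\Pi\xi\eta^\top$ has matrix variance at most $C(r+q)$. Its norm exceeds $C\sqrt{rq}\log^2n$ with probability at most $n^{-10}$, and truncating there changes its mean by at most $Cn^{-5}$. The matrix Bernstein inequality gives (2), since $q\le m$ and $p\le n^2$.

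Let $P$ project onto the column space of $K$. Then
$$\hat K_1^\top\hat K_2=(K+PE_1)^\top(K+PE_2)+E_1^\top(I-P)E_2.$$
By (2), $\|PE_j\|\le c\epsilon\lambda$. Each $K+PE_j$ therefore maps onto the range of $P$ and has $k$-th singular value at least $\lambda/4$. So the first term has rank $k$ and $k$-th singular value at least $\lambda^2/16$. Its row space is that of $K+PE_2$, which is within $\epsilon/2$ of the row space of $K$.

For the second term, condition on $E_1$ and let $\Pi$ project onto the column space of $(I-P)E_1$. This projector has rank at most $q$. Two applications of (2) bound the second term by
$$\|E_1\|\,\|\Pi E_2\|\le C\log^6n\,\sqrt{pq}/m\le c\epsilon\lambda^2.$$
Wedin's perturbation theorem completes the proof. □

*Remark.* The rest of the analysis uses isotropy only through Lemma 1. Its conclusions survive an affine change of each view that is within $c\log^{-2}n$ of the identity. Empirical centering and whitening from $\tilde O(d_1+d_2)$ further samples is such a change, up to rotation. So data not in isotropic position cost only this additive term.

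The next lemma is the main step. Three very noisy estimates of $U$ can be combined to give $U$ exactly in expectation, provided their errors are nearly orthogonal. The errors need not be short.

**Lemma 3 (Majority Lemma)** *Suppose the components are Gaussian. There is a constant $c$ with the following property. Let $G_1,G_2,G_3$ be fixed matrices such that, for all $i$ and all $a\neq b$,*
$$\|M^\top G_a\|,\quad\|U^\top\Sigma_iG_a\|,\quad\|G_a^\top\Sigma_iG_b\|\ \le\ c.\tag{3}$$
*Put $Z_a=(U+G_a)^\top\xi$. Then there is a map $B:(\mathbb R^k)^3\to\mathbb R^k$, affine in each of its three arguments and with coefficients bounded by $C$, such that*
$$\mathbb E\big[\xi\,B(Z_1,Z_2,Z_3)^\top\big]=U.$$

PROOF: On real functions $f$ that are affine in each argument, consider the linear map
$$\mathcal Lf=\big(\mathbb E_if(Z_1,Z_2,Z_3),\ \mathbb E_i\nabla f(Z_1,Z_2,Z_3)\big)_{i\in[k]}.$$
Let $\mathcal L_0$ be the map that instead evaluates $f$ and $\nabla f$ at the $k$ points $(e_i,e_i,e_i)$.

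The map $\mathcal L_0$ is onto. The function $\mathrm{Maj}(Z_{1i},Z_{2i},Z_{3i})$ has value $1$ at the $i$-th point, value $0$ at the others, and zero gradient at all of them. For the function $(Z_{1j}-\mathbf 1_{i=j})Z_{2i}Z_{3i}$, all these values and derivatives vanish except the derivative in $Z_{1j}$ at the $i$-th point, which is $1$. Permuting the three arguments gives the remaining derivatives.

A monomial of $f$ contains at most one coordinate from each $Z_a$. By Wick's formula, the entries of $\mathcal L$ are fixed polynomials in the means $\mathbb E_iZ_a$ and in the cross-covariances
$$(U+G_a)^\top\Sigma_i(U+G_b),\qquad a\ne b.$$
The possibly large covariances with $a=b$ do not appear. By (3) and Lemma 1(c), the means are within $c$ of $e_i$, and the cross-covariances have norm at most $3c+C\epsilon^2$. For small $c$ and $\epsilon$, the map $\mathcal L$ is therefore close enough to $\mathcal L_0$ to have a right inverse of norm at most $C$.

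Choose the $j$-th coordinate $B_j$ to be the solution of least norm to
$$\mathbb E_iB_j=(U^\top U)_{ij}/w_i,\qquad\mathbb E_i\nabla B_j=0\qquad(i\in[k]).$$
Gaussian integration by parts gives
$$\mathbb E_i[\xi B_j]=\bar\mu_i\,\mathbb E_iB_j+\sum_a\Sigma_i(U+G_a)\,\mathbb E_i\nabla_aB_j=\bar\mu_i(U^\top U)_{ij}/w_i.$$
Averaging over $i$, we get $\mathbb E[\xi B^\top]=MU^\top U=U$. □

The algorithm does not need to know $B$, because it keeps the span of the outcomes of all possible choices.

**Lemma 4 (Subspace Lemma)** *Under the hypotheses of Theorem 1, $(\dim W)^2\le cm$, where $c$ can be made as small as desired. With probability at least $0.98$, $W$ contains the columns of a matrix $U+G$ with $\|G\|_F\le C\epsilon$.*

PROOF: Case (a) is immediate if $C_1$ is large. If case (a) does not apply, the hypothesis on $n$ forces $n^*=N$, and so $m\ge CN\log^{10}n$ with $C$ as large as we wish. In case (b), project $U$ onto $W$ and use Lemma 2.

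Consider case (c). The largest dimension $r_t$ at height $t$ satisfies $r_0\le k+1$ and $r_{t+1}\le r_t^3+1$. Hence $r_T\le(k+2)^{3^T}=n^{o(1)}$.

Condition on a matrix $V$ for which the conclusion of Lemma 2 holds. Then $KV$ has the same column space as $U$, and its $k$-th singular value is at least $\lambda/4$. So $U=KV\Gamma$ for some $\Gamma$ with $\|\Gamma\|\le8/\lambda$.

We attach to each node a random matrix $G$ that depends only on the batches in its subtree.

- At a leaf, put $G=(\hat K-K)V\Gamma$.
- At an internal node whose children satisfy (3), take $B$ from Lemma 3 and put $G=\hat{\mathbb E}[\xi B^\top]-U$.
- At any other internal node, put $G=0$ and call the node *bad*.

Each monomial of $B(Z_1,Z_2,Z_3)$ has the form $\prod_a(g_a\cdot\xi)$, where $g_a$ is $e_0$ or a column of $U+G_a$. So if no node is bad, the subspace at every node contains the columns of its $U+G$.

We claim that every column $g$ of $G$ at height $t$ satisfies $\mathbb Egg^\top\preceq\nu_tI$, where, for a constant $C_2\ge1$,
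$$\nu_0=\frac{C_2}{m\lambda^2},\qquad\nu_{t+1}=\frac{C_2(1+d_1\nu_t)^3}m.$$
At a leaf this follows from Cauchy–Schwarz and the moment bound. At an internal node that is not bad, condition on the children. Then $g$ is a centered average of $m$ independent vectors. For every unit vector $e$, Hölder's inequality bounds the conditional mean of $(e\cdot g)^2$ by $(C/m)\prod_a(1+\|G_a\|_F^2)$. The children are independent and $\mathbb E\|G_a\|_F^2\le Cd_1\nu_t$, which proves the claim.

Put $\tau=(8C_2d_1/m)^{1/2}$ and $X_t=\tau d_1\nu_t$. The recursion becomes
$$X_{t+1}=\Big(\frac{\tau+X_t}2\Big)^3\le\max\{\tau,X_t\}^3.$$
Since $m\ge Cd_1\lambda^{-4/3}\log^{10}n$, we have $n^{-1/2}\le\tau\le\epsilon$ and
$$X_0\le C(d_1/m)^{3/2}\lambda^{-2}\le1/\log n.$$
By induction, $X_t\le\max\{\tau^3,X_0^{3^t}\}$. In particular $\nu_t\le8\nu_0$ for all $t$. The choice of $T$ gives $X_0^{3^T}\le n^{-2}\le\tau^3$, and hence $d_1\nu_T\le\tau^2\le\epsilon^2$. By Markov's inequality, $\|G\|_F\le C\epsilon$ at the root with probability at least $0.99$.

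It remains to exclude bad nodes. The first two quantities in (3) have second moment at most $C\nu_0$. By independence, the third has second moment at most $C\nu_0^2\operatorname{tr}\Sigma_i^2\le Cd_1\nu_0^2$. Since $m\ge\sqrt{d_1}\lambda^{-2}\log^{10}n$, each node is bad with probability at most $C\log^{-10}n$. There are $O(\log n)$ nodes, so a union bound finishes the proof. □

**Lemma 5 (Rounding Lemma)** *Let $Q\succeq0$ have eigenvalues $q_1\ge q_2\ge\cdots$. Suppose that $\operatorname{tr}(\Sigma_iQ)\le C\epsilon^2$ for all $i$, and that $\sum_j\min\{q_j,c_0\}\ge(k-\frac14)c_0$. Apply Step 4 to at most $n$ samples independent of $Q$. With probability at least $1-1/n$, it links exactly the pairs with equal labels.*

PROOF: The matrix $\bar\Sigma=\sum_iw_i\Sigma_i$ differs from $\mathbb E\xi\xi^\top$ by a matrix of rank $k$. So all but at most $k$ of its eigenvalues are at least $1/2$. Von Neumann's trace inequality gives
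$$\sum_{j>k}q_j\le2\operatorname{tr}(\bar\Sigma Q)\le C\epsilon^2,$$
and it follows that $q_k\ge c_0/2$. The projector $P$ onto the top $k$ eigenvectors then satisfies $P\preceq2Q/c_0$, so $\operatorname{tr}(\Sigma_iP)\le C\epsilon^2$.

Consequently,
$$\sum_iw_iP\bar\mu_i\bar\mu_i^\top P=P(\mathbb E\xi\xi^\top-\bar\Sigma)P\succeq P/2.$$
The matrix with the $k$ columns $\sqrt{w_i}P\bar\mu_i$ thus has all $k$ singular values at least $1/\sqrt2$. Therefore $\|P(\bar\mu_i-\bar\mu_j)\|^2\ge(1/w_i+1/w_j)/2\ge1$ for $i\neq j$.

By the tail bounds, with probability at least $1-1/n$ every projected sample is within $C\epsilon\sqrt{\log n}$ of its projected mean in the Gaussian case, and within $C\epsilon\log n$ in the log-concave case. In each case this radius is at most $1/5$. □

PROOF (of Theorem 1): Condition on a subspace $W$ as in Lemma 4. The columns of $U+G$ have norm at most $3$, and its $k$-th singular value is at least $\sqrt{w_{\min}}/4$. The uniform distribution on these columns is therefore feasible in Step 3, with $X$ equal to $c_0$ times the projector onto their span. By (1), each column has $F(g)\le C\epsilon^2$. By Markov's inequality, the optimal value is at most $C\epsilon^2$ with probability at least $0.99$.

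Apply the lower tail bound to the polynomials of degree at most two in the projection of $\xi$ onto $W$. With probability $1-o(1)$, the quadratic form $2\hat{\mathbb E}q^2-\mathbb Eq^2$ is positive semidefinite on this space. The coefficients of $(g\cdot\xi)^2-g\cdot\xi$ have degree at most two in $g$. So $2\hat F-F$ is a sum of squares of quadratics in $g\in W$.

Fix a component $i$, and put $a=g\cdot\bar\mu_i$, $b=g^\top\Sigma_ig$ and $r=a^2-a+b$. Let $F_i$ be the version of $F$ under this component. Gaussian moments give $F_i=r^2+(2a-1)^2b+2b^2$. Using $(2a-1)^2=1+4(r-b)$, we obtain
$$4F_i-b=(r+2b)^2+3r^2+3(2a-1)^2b.$$
The right side is a sum of squares, because $b$ is. Hence the optimal solution satisfies
$$\sum_iw_i\operatorname{tr}(\Sigma_iQ)\le4\tilde{\mathbb E}F\le8\tilde{\mathbb E}\hat F\le C\epsilon^2.$$
The $j$-th eigenvalue of $X$ is at most $\min\{q_j,c_0\}$, so Lemma 5 applies.

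Each of the two runs thus fails with probability at most $0.04$. With probability $1-o(1)$ every label occurs in $S_3$, and then the links from the two runs join into the true clusters. All subspaces in the tree have dimension $n^{o(1)}$, and each span can be computed from triples of basis vectors. So the running time is polynomial. □

For log-concave mixtures we no longer cancel the covariance terms exactly. Instead we track the Frobenius norm of the covariance of the error.

**Lemma 6** *Under the hypotheses of Theorem 2, there is a constant $C_3\ge1$ with the following property. Let $g_1,g_2,g_3$ be i.i.d. vectors with mean $g$, where $\|g-u_i\|\le C_3\epsilon$, and with covariance of Frobenius norm $\phi$. On an independent batch, form*
$$\hat g=\hat{\mathbb E}[\xi\,\mathrm{Maj}(g_1\cdot\xi,g_2\cdot\xi,g_3\cdot\xi)].$$
*Then $\|\mathbb E\hat g-u_i\|\le C_3\epsilon$, and*
$$\|\mathrm{Cov}\,\hat g\|_F\le C\Big(\epsilon^2\phi+(\phi^2+\phi^3)\log^2n+\frac{\sqrt{d_1}\,(1+\sqrt{d_1}\,\phi)^3}m\Big).$$

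PROOF: Put $Y=g\cdot\xi$ and $H(t)=3t^2-2t^3$. By multilinearity and independence, $\mathbb E\hat g=\mathbb E[\xi H(Y)]$. Thus
$$\mathbb E\hat g-u_i=\mathbb E[\xi(H(Y)-\mathbf 1_{\ell=i})]+\mathbb E[\xi(\mathbf 1_{\ell=i}-u_i\cdot\xi)]+(\mathbb E\xi\xi^\top-I)u_i.$$
The polynomial $H$ fixes $0$ and $1$, and its derivative vanishes at both. By (1), the norm of the right side is at most $C(C_3+1)^2\epsilon^2+C\epsilon$ whenever $(C_3+1)\epsilon\le1$, with $C$ independent of $C_3$. Taking $C_3$ large and then $\epsilon$ small proves the first claim.

For the second claim, use the law of total covariance. By Hölder's inequality, the mean of the covariance given $g_1,g_2,g_3$ has operator norm at most
$$(C/m)\prod_a\mathbb E(1+\|g_a\|^2)\le C(1+\sqrt{d_1}\,\phi)^3/m.$$
This accounts for the last term of the bound.

Now expand the conditional mean in the errors $g_a-g$. It suffices to bound the second-moment matrix of each non-constant term separately, as there are boundedly many. Each linear term applies the matrix $\mathbb E[2Y(1-Y)\xi\xi^\top]$ to one error. By (1) this matrix has norm at most $C\epsilon$, which accounts for $\epsilon^2\phi$.

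The remaining terms are bounded multiples of vectors
$$\mathbb E_j[\xi\,(h_1\cdot\xi)(h_2\cdot\xi)(h_3\cdot\xi)].\tag{4}$$
Here two or three of the $h_a$ are independent errors, and any other $h_a$ is the fixed vector $e_0-2g$.

View the order-$r$ cumulant tensor of component $j$ as a linear map $\mathcal K_r$ from tensors of order $r-1$ to vectors. Clearly $\|\mathcal K_1\|,\|\mathcal K_2\|\le C$. We claim that $\|\mathcal K_3\|,\|\mathcal K_4\|\le C\log n$.

By [Kla23], a log-concave law in dimension at most $n$ with covariance of norm at most $C$ satisfies $\mathrm{Var}f\le C\log n\ \mathbb E\|\nabla f\|^2$. Put $\zeta=\xi-\bar\mu_j$. For a symmetric matrix $A$, we have $\mathcal K_3A=\mathbb E_j[\zeta\,\zeta^\top A\zeta]$ and $\mathrm{Var}(\zeta^\top A\zeta)\le C\log n\,\|A\|_F^2$. For a symmetric tensor $A$ of order three, we have $\mathcal K_4A=\mathbb E_j[\zeta\,p_A]$, where
$$p_A=\sum_{a,b,c}A_{abc}\big(\zeta_a\zeta_b\zeta_c-3\zeta_a(\Sigma_j)_{bc}\big).$$
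The partial derivatives of $p_A$ are centered quadratic forms. Using the Poincaré inequality twice gives $\mathrm{Var}\,p_A\le C\log^2n\,\|A\|_F^2$. Cauchy–Schwarz now proves the claim.

By the moment-cumulant formula, (4) is a sum over partitions of its four factors. Each summand is a product of one vector and some scalars, and these depend on disjoint sets of the $h_a$. Put $\Omega_a=\mathbb Eh_ah_a^\top$. The vector has second-moment matrix $\mathcal K_r(\bigotimes_a\Omega_a)\mathcal K_r^\top$, where $a$ runs over the indices in its block. The Frobenius norm of this matrix is at most $\|\mathcal K_r\|^2\prod_a\|\Omega_a\|_F$. The second moment of a scalar is the inner product of such a matrix with one more $\Omega_a$, and so obeys the same bound for its own block.

At most one block has size three or more. By independence, each summand therefore has a second-moment matrix of Frobenius norm at most $C(\phi^2+\phi^3)\log^2n$. □

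PROOF (of Theorem 2): Since $3^T=n^{o(1)}$, we have $m\ge CN\log^{10}n$ and $m\ge\sqrt n$. If $d_2\ge d_1$, Lemmas 1(c) and 2 show that $Q$ satisfies the hypotheses of Lemma 5.

Suppose $d_2<d_1$. Condition on $V$ as in the proof of Lemma 4, and fix $i$. The grid contains a point $\gamma$ with $\|\gamma\|\le C/\lambda$ and $\|KV\gamma-u_i\|\le\epsilon$. For this $\gamma$, Lemma 6 keeps the mean at every height within $C_3\epsilon$ of $u_i$.

Let $\phi_t$ be the Frobenius norm of the covariance at height $t$. Put
$$\tau=\log^2n+d_1/\sqrt m,\qquad X_t=\tau\phi_t,\qquad b=\tau\sqrt{d_1}/m.$$
Lemma 6 gives $X_{t+1}\le C(\epsilon^2X_t+X_t^2+X_t^3+b)$. At a leaf, $\phi_0\le C\sqrt{d_1}/(m\lambda^2)$. So both $X_0$ and $b$ are at most $Cb/\lambda^2\le C\log^{-8}n$.

Recall that $\log^{-2}n\le\epsilon\le c/\log n$. By induction, $X_t\le\epsilon^2$ and $X_{t+1}\le X_t/\log n+Cb$. Thus $X_T\le1/n+Cb\le Cb$. The covariance at the root therefore has trace at most $C\sqrt{d_1}\phi_T\le Cd_1/m\le\epsilon^2$.

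By Markov's inequality, with probability at least $0.99$ there is a candidate within $C\epsilon$ of each $u_i$. These candidates form an admissible matrix. By (1) and Markov's inequality again, the chosen matrix has $\sum_i\hat F(g_i)\le C\epsilon^2$, except with a further probability of $0.01$. The lower tail bound in dimension one, with a union bound over the $n^{O(k)}$ candidates, gives $F\le2\hat F$ on all candidates with probability $1-o(1)$.

A log-concave variable $Y$ of variance $s^2>0$ has density at most $1/s$ [LV07, Lemma 5.5]. With probability at least $1/2$ it is at distance at least $s/8$ from both $0$ and $1$, and then $|Y^2-Y|\ge s/16$. Hence $F(g)\ge w_j\,g^\top\Sigma_jg/512$ for every $j$.

It follows that $\operatorname{tr}(\Sigma_jQ)\le C\epsilon^2$ for all $j$. Also $Q$ has $k$ eigenvalues that are at least $c_0$. So Lemma 5 applies, and we conclude as in Theorem 1. □

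We turn to the lower bounds. In Theorem 3, $v$ is uniform on $\{\pm d_1^{-1/2}\}^{d_1}$. The choice of $u$ depends on which term of $N$ is larger.

- **Case I:** $\sqrt{d_1d_2}\,\lambda^{-2}\ge d_1\lambda^{-4/3}$. Take $u$ uniform on $\{\pm d_2^{-1/2}\}^{d_2}$ and independent of $v$.
- **Case II:** otherwise. Take $u=e_1$.

Since $\beta^2\le1/3$, all component covariances dominate $\sigma^2I$. The array of all samples can therefore be written as $Y=X+\sigma Z$, where $Z$ is standard Gaussian and independent of $X$ and the labels.

We use [SW22, Theorem 2.2], rescaled by $\sigma$ and applied to the target $\mathbb E[z_1z_2\mid X]$. It states that every polynomial $f$ of degree at most $D$ satisfies
$$(\mathbb E[f(Y)\,z_1z_2])^2\le\mathbb E f(Y)^2\sum_{|A|\le D}A!\,R_A^2\,\sigma^{-2|A|}.\tag{5}$$
Here $A$ ranges over multi-indices, and $R_A$ is the coefficient of $\omega^A$ in
$$R(\omega)=\mathbb E[z_1z_2\,e^{\omega\cdot X}]\big/\mathbb E[e^{\omega\cdot X}].$$
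The recursion that defines their cumulants says exactly that $\kappa_A=A!R_A$.

Replacing $X$ by $Y$ does not change $R$. Write $\omega=(a_t,b_t)_{t\le n}$, and put $s_t=\alpha\,a_t\cdot v$ and $r_t=\beta\,b_t\cdot u$. Cancelling a common Gaussian factor, we get
$$R=\frac{\mathbb E[z_1z_2\,e^\Phi]}{\mathbb E[e^\Phi]},\qquad\Phi=\sum_t\Big(z_t(s_t+r_t)-\frac{s_t^2+r_t^2}2\Big).\tag{6}$$

Regard $A$ as a bipartite multigraph between samples and coordinates, with isolated vertices omitted. Say it has $h_1$ edges into view 1 and $h_2$ edges into view 2, and put $h=h_1+h_2$. Call samples 1 and 2 the *roots*.

**Lemma 7** *If $R_A\ne0$, then the following hold.*

*(a) Both roots have odd degree. Every other sample in $A$ either has degree at least four, or has exactly one edge into each view.*

*(b) Every view-1 coordinate has even degree. In Case I, so does every view-2 coordinate.*

*(c) In Case II, only the first coordinate of view 2 can occur. After it is deleted, every connected component contains a root.*

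*(d) $|R_A|\le(4h)^h(\alpha/\sqrt{d_1})^{h_1}(\beta\|u\|_\infty)^{h_2}$.*

PROOF: Average over the labels in (6). A root contributes an odd function of $(s_t,r_t)$ to the numerator. Every other factor in the numerator, and every factor in the denominator, is
$$\cosh(s_t+r_t)\,e^{-(s_t^2+r_t^2)/2}=1+s_tr_t+(\text{terms of even degree at least }4).$$
Consider the set of bidegrees consisting of $(0,0)$, $(1,1)$, and all pairs with even sum at least four. It is closed under addition. So it also contains the bidegree of each sample in each monomial of the reciprocal of the denominator. This proves (a).

Part (b) follows from the symmetry of the random signs.

For (c), the first statement is clear. Set all variables outside the support of $A$ to zero. The samples in a component without a root then involve labels and coordinates of $v$ that no other sample involves. By independence, they contribute the same factor to the numerator and the denominator. This factor cancels, which forces $R_A=0$.

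For (d), again keep only the variables in the support of $A$, of which there are at most $h$. Let them be complex, with modulus at most $\sqrt{d_1}/(4h\alpha)$ in view 1 and at most $1/(4h\beta\|u\|_\infty)$ in view 2. Then $\sum_t(|s_t|+|r_t|)\le1/4$. So $|\Phi|\le9/32$ and $|e^\Phi-1|\le1/3$. As $\mathbb Ez_1z_2=0$, the function $R$ is analytic and bounded by $1$ on this polydisc. Cauchy's estimate gives (d). □

Suppose $A$ contains $n_0$ samples other than the roots, $p$ coordinates of view 1, and $q$ coordinates of view 2. Define its *weight* to be
$$n^{n_0}d_1^{\,p-h_1}d_2^{\,q-h_2}\lambda^{2h_2}\ \text{ in Case I},\qquad n^{n_0}d_1^{\,p-h_1}\lambda^{2h_2}\ \text{ in Case II}.$$

**Lemma 8 (Counting Lemma)** *Let $d_1\le n<n^*$ and $\rho=n/n^*$. If $R_A\ne0$, the weight of $A$ is at most $\rho^{h/4}$.*

PROOF: We bound the weight by a product over samples, in which a sample of degree $j$ contributes at most $\rho^{j/4}$.

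*Case I.* By Lemma 7(b), $p\le h_1/2$ and $q\le h_2/2$. So the weight is at most
$$n^{n_0}\big(d_1^{-1/2}\big)^{h_1}\big(\lambda^2d_2^{-1/2}\big)^{h_2}.$$
In this case $\lambda^2\le\lambda^{2/3}\le\sqrt{d_2/d_1}$, so each edge contributes at most $d_1^{-1/2}$. This is at most $\rho^{1/2}$, because $d_1\le n\le\rho d_1^2$. The samples contribute as follows.

- A root of degree $j$ contributes at most $\rho^{j/2}$.
- A sample with one edge into each view contributes $n\lambda^2/\sqrt{d_1d_2}\le\rho$.
- Any other sample has degree $j\ge4$, and contributes at most $nd_1^{-2}\rho^{(j-4)/2}\le\rho^{j/4}$.

*Case II.* Write $n^*=d_1^{1+\theta}$ with $0<\theta\le1$, and put $\gamma=d_1^{-\theta/2}$. Then $\gamma^2=d_1/n^*\le\rho$. Also $n^*\le d_1\lambda^{-4/3}$ gives $\lambda^2\le\gamma^3$.

The graph in Lemma 7(c) has $n_0+2+p$ vertices, $h_1$ edges, and at most two components. Thus $h_1-p\ge n_0$. Lemma 7(b) gives $h_1-p\ge h_1/2$. Taking a convex combination of the two,
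$$h_1-p\ge(1-\theta)n_0+\theta h_1/2.$$
Since $nd_1^{\theta-1}=\rho\gamma^{-4}$, the weight is at most
$$(\rho\gamma^{-4})^{n_0}\,\gamma^{h_1}\,\gamma^{3h_2}.$$
The samples contribute as follows.

- A root of degree $j$ contributes at most $\gamma^j\le\rho^{j/2}$.
- A sample with one edge into each view contributes $\rho\gamma^{-4}\cdot\gamma\cdot\gamma^3=\rho$.
- Any other sample has degree $j\ge4$, and contributes at most $\rho\gamma^{j-4}\le\rho^{j/4}$. □

PROOF (of Theorem 3): Put $\rho=n/n^*$ and $b=64D^5\sigma^{-2}\rho^{1/4}$. The claim is that the correlation is at most $2b$. This is trivial if $b>1/2$, so assume $b\le1/2$. In particular, $n<n^*$.

Given $A$ with $R_A\neq0$, relabel its non-root samples by $3,4,\dots$, and its coordinates in each view by $1,2,\dots$, preserving their order. Call the result the *shape* of $A$. All labels are at most $h$, so there are at most $(2h^2)^h$ shapes with $h$ edges. Each shape comes from at most $n^{n_0}d_1^pd_2^q$ multigraphs in Case I, and from at most $n^{n_0}d_1^p$ in Case II.

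Now use $A!\le h^h$, $\alpha\le1$ and $\beta^2\le2\lambda^2$. By Lemma 7(d), a shape contributes at most $(32h^3/\sigma^2)^h$ times its weight to the sum in (5). By Lemmas 7(a) and 8, that sum is at most $\sum_{h\ge2}b^h\le2b^2$. □

*Remark (more clusters).* For fixed $k>2$, append $k-2$ coordinates distributed as $\mathcal N(0,\sigma^2I)$ to each view. Then keep each sample with probability $2/k$, and otherwise replace it by a draw from one of $k-2$ equally likely new components. In each view independently, the $j$-th new component is Gaussian with covariance $\sigma^2I$, and its mean is the $j$-th appended basis vector.

The mean and covariance of each view do not depend on $(v,u)$, so whitening is a fixed affine map. After whitening, Assumptions 1 and 2 hold with smallest correlation $\Theta(\lambda)$. Also $\sigma^*=\Theta(\sigma)$, and the means are $\Theta(1)$ apart. Given the added randomness, a polynomial in the new data is a polynomial of no larger degree in the old data. So the bound of Theorem 3 persists, with $z_t$ set to $0$ on replaced samples.

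PROOF (of Theorem 4): Write $\mathbb E_v$ for expectation under $P_{v,u}$. Under $\mathbb E_0$, let $(y,z)$ have the same law, and let $x$ be an independent standard Gaussian. Let $h_a$ be the orthonormal Hermite polynomials. We use $h_2(\pm1)=0$ and Cramér's bound $|h_a(\pm1)|\le2$.

By Mehler's formula, the likelihood ratio of the two laws is $\sum_a\alpha^ah_a(z)h_a(v\cdot x)$. Write $h_a(v\cdot x)=\langle H_a(x),v^{\otimes a}\rangle$, where $H_a$ is the normalized Hermite tensor. For every bounded function $g(x,y,z)$,
$$\mathbb E_vg-\mathbb E_0g=\sum_{a\ge1}\alpha^a\langle T_a,v^{\otimes a}\rangle,\qquad T_a=\mathbb E_0[(g-\mathbb E_0g)\,h_a(z)H_a(x)].\tag{7}$$
Let $s$ be the standard deviation of $g$ under $\mathbb E_0$. Cauchy–Schwarz gives $\|T_a\|_F\le2s$.

Suppose $g$ is a query, so that it does not depend on $z$. For odd $a$, we may replace $h_a(z)=z\,h_a(1)$ by $\mathbb E[z\mid y]\,h_a(1)$. The function $\mathbb E[z\mid y]=\tanh(\beta\,u\cdot y/(1-\beta^2))$ has $L^2$ norm at most $\beta/(1-\beta^2)\le2\lambda$. So $\|T_1\|_F,\|T_3\|_F\le4\lambda s$. Also $T_2=0$.

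Let $p$ be even, and let $v'$ be an independent copy of $v$. We have
$$\mathbb E\langle T,v^{\otimes a}\rangle^p\le\|T\|_F^p\,\|\mathbb Ev^{\otimes ap}\|_F,\qquad\|\mathbb Ev^{\otimes ap}\|_F^2=\mathbb E(v\cdot v')^{ap}.$$
Since $|v\cdot v'|\le1$, Khintchine's inequality gives, for $1\le j\le a$,
$$\|\langle T,v^{\otimes a}\rangle\|_{L^p}\le\|T\|_F\,(jp/d_1)^{j/4}.\tag{8}$$
In (7), use Khintchine's inequality directly for $a=1$. Use (8) with $j=2$ for $a=3$, and with $j=4$ for $a\ge4$. As $\sum_a\alpha^a\le2/\sigma^2$, the deviation $\Delta=|\mathbb E_vg-\mathbb E_0g|$ satisfies
$$\|\Delta\|_{L^p}\le Cs\Big(\lambda\sqrt{p/d_1}+\frac p{\sigma^2d_1}\Big).$$
Take $p=2\lceil\log(20J)\rceil$. By Markov's inequality and the bound on $n$, we have $\Delta^2\le s^2/(2n)$ except with probability $1/(20J)$.

Put $\pi=\mathbb E_vg$. Since $g$ takes values in $[0,1]$, we have $s^2\le\mathbb E_0g\,(1-\mathbb E_0g)\le\pi(1-\pi)+\Delta$. So $\Delta^2\le s^2/(2n)$ implies $\Delta\le\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$. In that event, $\mathbb E_0g$ is a valid answer.

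Let the oracle answer $\mathbb E_0g$ whenever this is valid. Fix the randomness of the algorithm, and consider the run in which every query is answered this way. Its queries and its output $f$ do not depend on $v$. By a union bound, the actual run coincides with it with probability at least $0.95$.

Finally, apply (7) to $g=zf$. We have $|\mathbb E_0[zf]|\le\mathbb E|\mathbb E[z\mid y]|\le2\lambda$. By (8) with $p=2$ and $j=1$, the series in (7) has $L^2$ norm at most $C\sigma^{-2}d_1^{-1/4}$. Markov's inequality bounds it by a constant multiple of this with probability at least $0.95$. □
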